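\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Rl}{\widehat{R}_{loo}}
\newcommand{\Rn}{\widetilde{R}_{n}}
\newcommand{\Ne}{\widehat{N}}
\newenvironment{proof}{\par\medskip\noindent{\bfseries Proof.} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{Concentration of the leave-one-out estimate without stability:
the effective test size of a regularization network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an exponential inequality for the leave-one-out estimate of the
generalization error of regularization networks (kernel ridge regression,
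kriging, minimum norm interpolation). It uses no stability property. For a
class of bounded losses that includes the clipped squared error, it holds for
every kernel, distribution, penalty and sample size. Up to a logarithm, the
error is at most $\Ne^{-1/2}$, where the \emph{effective test size} $\Ne$ is
an explicit function of the inverse Gram matrix and does not involve the
labels.

We also prove a converse for each kernel and each input distribution: in the
worst case over the labels and the loss, no estimator has a mean squared error
of smaller order than $\E[1/\Ne]$. In this sense the generalization error can
be estimated if and only if $\Ne\to\infty$, and leave-one-out then estimates it
at the best rate, up to a logarithm. This remains true for unstable networks on
which every cross-validation with a larger test set fails.
\end{abstract}

\section{Introduction and motivation}

A learning algorithm turns a set $\mathcal{D}_{n}$ of $n$ independent
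observations $Z_{i}=(X_{i},Y_{i})$, with unknown distribution $\mathbb{P}$,
into a predictor. The mean loss of this predictor on a new observation, given
$\mathcal{D}_{n}$, is its generalization error $\Rn$. When can $\Rn$ be
estimated from $\mathcal{D}_{n}$ itself? Which cross-validation procedure
should be used, and how can the user know that it has worked?

\bigskip

\noindent Since \cite{RW78,DW79}, the usual answers rest on \emph{stability}:
removing one observation should barely change the predictor, or at least its
risk \cite{KR99,BE02}. Cornec \cite{COR10} treats general cross-validation
procedures under a range of such conditions. His general bound contains the
term $\exp(-2\nu\varepsilon^{2})$, where $\nu$ is the size of the test set, so
$\nu$ has to grow. His bounds allow $\nu=1$ only under stability in the
uniform distance. The model example of that case is the regularization
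network, which minimizes
\[
\sum_{i=1}^{n}(Y_{i}-\varphi(X_{i}))^{2}+\lambda\|\varphi\|_{H}^{2}
\]
over a reproducing kernel Hilbert space $H$. The tail bounds that follow from
uniform stability have since been made sharp \cite{FV19,BKZ20,NN26}. However,
with the above normalization and a kernel bounded by $\kappa^{2}$, the
stability coefficient is of order $\kappa^{2}/\lambda$. These bounds therefore
need $\lambda\to\infty$.

\bigskip

\noindent Smaller penalties have been studied under assumptions on the inputs.
Consistency of cross-validation for ridge regression is proved for random
matrix designs in \cite{HMRT22,PWRT21}. Generalized cross-validation is
analyzed in \cite{MS24} for kernels whose eigenfunctions satisfy concentration
conditions. Rates for smooth strongly convex problems in high dimension are
given in \cite{ZRM26}. Pintelas \cite{PIN26} computes the variance for ridge
regression with a fixed penalty and a design built from independent entries.
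For Gaussian data he deduces an asymptotic interval from an index that does not
use the labels. To our knowledge, no finite sample confidence bound has been
published for an arbitrary kernel, distribution and penalty.

Such a bound cannot depend on $n$ alone, since leave-one-out can fail at an
interpolation threshold. Let $K$ be the Gram matrix and
$Q=(K+\lambda I)^{-1}$. This is the matrix from which the leave-one-out
residuals are computed in practice. We show that the right quantity is
\[
\Ne:=n^{2}\Big/\sum_{i,j=1}^{n}\frac{Q_{ij}^{2}}{Q_{ii}Q_{jj}}\in[1,n].
\]

\noindent Our \textbf{main result} (Theorem \ref{th:main}) says that, with
probability at least $1-\delta$, the leave-one-out estimate satisfies
\[
|\Rl-\Rn|\leq C\Lambda\,\frac{\ln(2\Ne/\delta)}{\sqrt{\Ne}}.
\]
Here $C$ is universal and $\Lambda$ depends only on the loss. For the squared
error clipped at any level, $\Lambda=2$. No bound on the kernel or the labels
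is required, and the labels may be noiseless.

The inequality has a converse (Theorem \ref{th:L2}). Fix any kernel, penalty,
input distribution and sample size, and put $\mathcal{I}=\E[1/\Ne]$. For the
clipped squared standardized residual,
\[
c\,\mathcal{I}\leq\inf_{\widehat{R}}\sup\E(\widehat{R}-\Rn)^{2}
\leq\sup\E(\Rl-\Rn)^{2}\leq C\,\mathcal{I}\ln^{2}(2/\mathcal{I}).
\]
The infimum is over all estimators and the suprema are over the law of $Y$
given $X$. For the ordinary clipped squared error the same holds, with a loss
of logarithms of $\kappa^{2}/\lambda$ in the lower bound.

\bigskip

\noindent The reason is that leave-one-out is harmed only by \emph{cycles} of
influence between observations. In a regularization network, the relative
effect of observation $i$ on the residual of $j$ is a partial correlation
multiplied by the ratio of their standardized residuals. This ratio can be
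arbitrarily large, but the ratios cancel along every cycle.

Several ingredients come from earlier work. That the covariance of two
held-out losses is a product of two cross-influences is shown in
\cite{KLVV13}. Nguyen-Cung and Nguyen \cite{NN26} control exponential moments
through products $\prod(1+\epsilon_{j}g_{j})$ on the discrete cube, under the
assumption that every influence is small. We use the same products, but bound
them by a degree formula in which only cycles appear. This formula is a
discrete analogue of the anticipative change of variables on Wiener space
\cite{RAM74,UZ00}; cyclic conditions on Poisson space appear in \cite{PRI12}.
The converse bounds a posterior variance from below, a device also used in
\cite{GNSW24} to study which risks can be estimated.

\bigskip

\noindent Section 2 sets the notation and gives the first properties of $\Ne$,
with examples. Section 3 contains the two theorems and their proofs. Two
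classical tools are recalled in Section 4.

\section{Notations and definitions}

Throughout, $c$ and $C$ are positive universal constants that may change from
line to line, and $\|\cdot\|_{2}$ is the Hilbert--Schmidt norm. The variables
$Z_{1},Z_{2},\ldots$ are i.i.d. in $\mathcal{X}\times\mathbb{R}$, and $\mu$ is
the law of $X_{1}$. We put $S=\{1,\ldots,n\}$ and write $A\setminus j$ for
$A\setminus\{j\}$.

\subsection{Cross-validation}

For a finite index set $T$, let $\psi_{T}(z)$ be the loss at $z$ of the
predictor trained on $(Z_{i})_{i\in T}$. Then
\[
\Rn:=\int\psi_{S}\,d\mathbb{P},\qquad
\Rl:=\frac{1}{n}\sum_{j\in S}\psi_{S\setminus j}(Z_{j}).
\]
As in \cite{COR10}, a general cross-validation procedure is described by a
random test set $V\subset S$ of size $\nu$, independent of the data. Its
estimate is
$\widehat{R}_{CV}:=\E_{V}\,\nu^{-1}\sum_{j\in V}\psi_{S\setminus V}(Z_{j})$.
This includes hold-out, $k$-fold and leave-$\nu$-out cross-validation.

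\subsection{Regularization networks}

Let $k$ be a measurable positive semidefinite kernel with separable space $H$.
Let $k_{x}=k(x,\cdot)$ and $K_{T}=(k(X_{i},X_{j}))_{i,j\in T}$. The predictor
trained on $T$ and its residual at $z=(x,y)$ are
\[
\varphi_{T}(x):=(k(x,X_{i}))_{i\in T}^{\top}(K_{T}+\lambda I)^{-1}(Y_{i})_{i\in T},
\qquad r_{T}(z):=y-\varphi_{T}(x).
\]
Embed $H$ in $H\oplus\ell^{2}$ and put
$u_{j}:=k_{X_{j}}\oplus\sqrt{\lambda}\,e_{j}$, where $(e_{j})$ is the
canonical basis of $\ell^2$. The Gram matrix of $(u_{j})_{j\in T}$ is
$K_{T}+\lambda I$. Let $\Pi_{T}$ be the projection onto the orthogonal
complement of these vectors, and define
\[
s_{T}(x):=\lambda+\|\Pi_{T}k_{x}\|^{2},\qquad
\rho_{T}(x,x'):=\frac{\langle\Pi_{T}k_{x},\Pi_{T}k_{x'}\rangle}{\sqrt{s_{T}(x)s_{T}(x')}}.
\]
These are the predictive variance and correlation of kriging. For distinct
$i,j\notin T$, we have $s_{T}(X_{j})=\|\Pi_{T}u_{j}\|^{2}$, and
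$\rho_{T}(X_{i},X_{j})$ is the cosine of the angle between $\Pi_{T}u_{i}$ and
$\Pi_{T}u_{j}$.

Given a training set $A$ and indices $i\neq j$, in $A$ or not, put
\[
\rho_{ij}(A):=\rho_{A\setminus\{i,j\}}(X_{i},X_{j}),\qquad
v_{j}=v_{j}(A):=\frac{\Pi_{A\setminus j}u_{j}}{\|\Pi_{A\setminus j}u_{j}\|}.
\]
We use four standard facts about projections and Schur complements (see
\cite{DUB83,RW06} for their kriging form).

\begin{itemize}
\item[(R1)] If $D\subset A$, the families $(v_{j})_{j\in D}$ and
$(\Pi_{A\setminus D}u_{j}/\sqrt{s_{A\setminus j}(X_{j})})_{j\in D}$ are dual
bases of the same subspace. With $Q=(K_{A}+\lambda I)^{-1}$ and distinct
$i,j\in A$,
\[
Q_{jj}=1/s_{A\setminus j}(X_{j}),\qquad
\langle v_{i},v_{j}\rangle=Q_{ij}/\sqrt{Q_{ii}Q_{jj}}=-\rho_{ij}(A).
\]

\item[(R2)] If $i\in A$, then
$\langle k_{x},v_{i}\rangle^{2}=s_{A\setminus i}(x)-s_{A}(x)
=\rho_{A\setminus i}(x,X_{i})^{2}\,s_{A\setminus i}(x)$.

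\item[(R3)] Let $A$ and $T$ be disjoint,
$\Sigma_{ij}=\langle\Pi_{T}u_{i},\Pi_{T}u_{j}\rangle$ and
$\alpha=\Sigma_{AA}^{-1}(r_{T}(Z_{i}))_{i\in A}$. For $j\notin T\cup A$,
\[
r_{T\cup A}(Z_{j})=r_{T}(Z_{j})-\Sigma_{jA}\alpha,\qquad
s_{T\cup A}(X_{j})=\Sigma_{jj}-\Sigma_{jA}\Sigma_{AA}^{-1}\Sigma_{Aj}.
\]
For $j\in A$, we have
$r_{(T\cup A)\setminus j}(Z_{j})=s_{(T\cup A)\setminus j}(X_{j})\,\alpha_{j}$.

\item[(R4)] For $D\subset A$, let $V_{D}=\sum_{j\in D}v_{j}\otimes v_{j}$ and
let $P_{D}$ be the projection onto its range. The nonzero eigenvalues of
$V_{D}$ are those of the Gram matrix of $(v_{j})_{j\in D}$. Hence
$\|V_{D}-P_{D}\|_{2}^{2}=\sum_{i\neq j\in D}\rho_{ij}(A)^{2}$.
\end{itemize}

\noindent We take $\psi_{T}(z):=L(z,r_{T}(z),s_{T}(x))$. Allowing the loss to
depend on $s_{T}$ lets one assess the error bars of kriging as well as its
predictions.

\begin{definition}[Admissible loss]
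Let $\Lambda\geq1$. A measurable loss $L$ with values in $[0,1]$ is
$\Lambda$-admissible if, for all $z,r,s$ and all $a,b>0$,
\[
|L(z,ar,bs)-L(z,r,s)|\leq\Lambda(|\ln a|+|\ln b|).
\]
\end{definition}

\noindent The following losses are $2$-admissible: $\min(1,r^{2}/B^{2})$ for any
$B>0$; $\min(1,r^{2}/s)$; and, for $|y|\leq1$, a quarter of the squared error
of the prediction clipped to $[-1,1]$. For labels $\pm1$, the ramp loss with
margin $\gamma\leq1$ is $1/\gamma$-admissible. The misclassification loss
itself is not admissible.

\subsection{The effective test size}

\begin{definition}[Effective test size]
With $v_{j}=v_{j}(S)$, put
\[
\Ne=\Ne_{n}:=\frac{n^{2}}{\|V_{S}\|_{2}^{2}}
=\frac{n^{2}}{n+\sum_{i\neq j\in S}\rho_{ij}(S)^{2}}.
\]
\end{definition}

\noindent By (R1), this is the quantity of the introduction. Since
$\rho_{ij}^{2}\leq1$, the average of $\rho_{ij}(S)^{2}$ over the pairs
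$i\neq j$ is at most $1/\Ne$.

\begin{lemma}\label{lem:size}
The effective test size has the following properties.
\begin{enumerate}
\item $\Ne\geq n\,\lambda_{\min}(K_{S}+\lambda I)/\max_{j}(k(X_{j},X_{j})+\lambda)$.
\item If $\lambda>0$, then
$\sum_{n\geq2}(\E[1/\Ne_{n}]-1/n)\leq\E\ln(1+k(X_1,X_1)/\lambda)$.
\item $\Ne_{n}\geq\Ne_{n+1}/64$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Use $\sum_{j}Q_{ij}^{2}\leq\lambda_{\max}(Q)Q_{ii}$ and
$1/Q_{jj}\leq k(X_{j},X_{j})+\lambda$.

2. Let $X\sim\mu$ be a new input and $T=\{1,\ldots,n-2\}$. By exchangeability
and (R2), the $n$-th term is at most
\[
\E\rho_{T}(X,X_{n-1})^{2}\leq\E\ln\big(s_{T}(X)/s_{T\cup\{n-1\}}(X)\big).
\]
The sum telescopes, as in the information gain bounds of \cite{SKKS10}, and
all the variances are at least $\lambda$.

3. Let $A=S\cup\{i\}$ with $i=n+1$, and $v_{j}=v_{j}(A)$. The vector
$v_{j}(S)$ is obtained by projecting $v_{j}$ orthogonally to $v_{i}$ and
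normalizing. At most $2\langle v_{i},V_{A}v_{i}\rangle\leq2\|V_{A}\|_{2}$
indices have $\langle v_{j},v_{i}\rangle^{2}>1/2$, and each contributes an
operator of norm one to $V_{S}$. The sum of the other terms is dominated by
twice a compression of $V_{A}$. Hence $\|V_{S}\|_{2}\leq4\|V_{A}\|_{2}$.
\end{proof}

\noindent So $\Ne$ is of order $n$ when the Gram matrix is well conditioned.
If $k(x,x)\leq\kappa^{2}$, then $\Ne\geq n\lambda/(\lambda+\kappa^{2})$ on
every sample. If $\kappa^{2}/\lambda$ is merely polynomial in $n$, then
$\E[1/\Ne]=O(\ln n/n)$ at most of the sample sizes between $n$ and $2n$.

\begin{example}[Interpolation threshold]
Take the linear kernel, standard Gaussian inputs in $\mathbb{R}^{d}$,
$2\leq n\leq d$ and $\lambda\to0$. Then $\rho_{ij}(S)$ is the cosine between two
independent uniform directions in dimension $d-n+2$. Hence
$\E[1/\Ne]=1/n+(1-1/n)/(d-n+2)$, which is of order one when $n=d$.
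\end{example}

\begin{example}[An unstable network with $\Ne\approx n$]\label{ex:parity}
Let $\mu$ be uniform on $\{1,\ldots,2M\}$, $Y=1$, $\lambda=1$, and
\[
k(x,x)=\sigma^{2x},\qquad k(x,x')=2\sigma^{2x}1_{\{x\leq M\}}\quad(x<x').
\]
For large $\sigma$ the correlation matrix is diagonally dominant, so $k$ is a
kernel. Take $L=1_{\{x>M\}}\min(1,r_{+}^{2})$. Fix $n$, let $\sigma\to\infty$,
and then let $M\to\infty$. The inputs are distinct with probability tending to
one, and $\Ne\to n$.

In the basis $k_{X_{i}}/\sigma^{2X_{i}}$, the equations for $\varphi_{T}$
become triangular. They give
$r_{T}(x,1)=\prod_{i\in T}\chi_{i}$ at an unseen $x>M$, where $\chi_{i}=-1$ if
$X_{i}\leq M$ and $\chi_{i}=1$ otherwise. So in the limit
$\Rn=(1+\chi)/4$, with $\chi=\prod_{i\in S}\chi_{i}$. Deleting a given
observation changes the risk by $1/2$ with probability $1/2$. The network is
thus not even error stable.

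If the test size is $\nu\geq2$, each term of $\widehat{R}_{CV}$ ignores at least
one sign $\chi_{i}$. Hence $\E[\chi\widehat{R}_{CV}]=0$, whereas
$\E[\chi\Rn]\to1/4$. Every such procedure therefore has
$\E|\widehat{R}_{CV}-\Rn|\geq1/4-o(1)$. By Theorem \ref{th:main},
leave-one-out has error $O(\ln n/\sqrt{n})$.
\end{example}

\section{Results for risk assessment for regularization networks}

\subsection{Hypotheses $\mathcal{H}$}

The observations are i.i.d., the loss is $\Lambda$-admissible, and
$\lambda\geq0$. For every finite $T$, the matrix $K_{T}+\lambda I$ is almost
surely invertible. The last condition is automatic when $\lambda>0$; see also
Remark \ref{rem:limit}.

\subsection{An exponential inequality}

Our main tool bounds a product on the discrete cube in terms of the principal
minors of a Jacobian matrix. These minors involve only products of entries
along cycles, so individual entries may be large.

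\begin{lemma}\label{lem:degree}
Let $F$ be finite and let $g_{j}:[0,1]^{F}\to[-1,1]$, $j\in F$, be of class
$C^{1}$. Suppose that
\[
\eta:=\sum_{\emptyset\neq B\subset F}2^{-|B|}\sup_{w}
\big|\det(\partial_{i}g_{j}(w))_{i,j\in B}\big|<1.
\]
If $w$ is uniform on $\{0,1\}^{F}$ and $\epsilon_{j}=2w_{j}-1$, then
$\E\prod_{j\in F}(1+\epsilon_{j}g_{j}(w))\leq1/(1-\eta)$.
\end{lemma}

\begin{proof}
Let $\vartheta:[-1,2]\to[0,1]$ be the piecewise linear function with values
$0,\frac12,\frac12,1$ at $-1,0,1,2$. For $x\in[-1,2]^{F}$, let $w_{j}$ be
$x_{j}$ clipped to $[0,1]$, and put
\[
\Psi_{j}(x)=\vartheta(x_{j})-\min(\vartheta(x_{j}),1-\vartheta(x_{j}))\,g_{j}(w).
\]
The map $\Psi$ is Lipschitz and sends the boundary of $[-1,2]^{F}$ into the
boundary of $[0,1]^{F}$. This remains true when $g$ is multiplied by a number
in $[0,1]$. By Theorem \ref{th:deg}, $\int\det D\Psi$ has the same value as for
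$g=0$, namely $1$.

Split the integral according to the set $B=\{j:0<x_{j}<1\}$ and the values
$w_{j}\in\{0,1\}$, $j\notin B$. For $j\notin B$, the only nonzero derivative
with respect to $x_{j}$ is
$\partial_{j}\Psi_{j}=(1+\epsilon_{j}g_{j})/2$. For $i,j\in B$, we have
$\partial_{i}\Psi_{j}=-\partial_{i}g_{j}/2$. Therefore
\[
1=\sum_{B\subset F}\Big(-\frac12\Big)^{|B|}\int_{[0,1]^{B}}
\E_{w_{F\setminus B}}\Big[\det(\partial_{i}g_{j})_{i,j\in B}
\prod_{j\notin B}(1+\epsilon_{j}g_{j})\Big]\,dw_{B}.
\]
The term $B=\emptyset$ is the expectation to be bounded. We argue by induction
on $|F|$. For $B\neq\emptyset$ and fixed $w_{B}$, the functions
$(g_{j})_{j\notin B}$ satisfy the hypothesis with a constant at most $\eta$.
Their product above is nonnegative and has mean at most $1/(1-\eta)$. So the
term $B=\emptyset$ is at most $1+\eta/(1-\eta)$.
\end{proof}

\begin{theorem}[Leave-one-out without stability]\label{th:main}
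Under $\mathcal{H}$, for every integer $N\geq1$ and every $\varepsilon>0$,
\[
\Pr\big(|\Rl-\Rn|\geq\varepsilon,\ \Ne\geq N\big)
\leq24\sqrt{N}\exp\big(-c\,\varepsilon\sqrt{N}/\Lambda\big).
\]
Consequently, for every $\delta\in(0,1]$,
\[
\Pr\Big(|\Rl-\Rn|>C\Lambda\frac{\ln(2\Ne/\delta)}{\sqrt{\Ne}}\Big)\leq\delta.
\]
\end{theorem}

\noindent The proof has four steps:
\begin{itemize}
\item we apply Lemma \ref{lem:degree} to a group of weakly correlated
observations;
\item we deduce a tail bound for a random split of a fixed pool of observations;
\item we show that the correlations seen in the learning set control those of
unseen points;
\item we conclude with a ghost sample.
\end{itemize}

\subsubsection*{1. A weakly correlated group has a bounded product moment}

In Steps 1 and 2 the observations are fixed. For disjoint sets $T$ and $F$, let
$\Gamma(T,F)$ be the matrix indexed by $F$ with zero diagonal and off-diagonal
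entries $\rho_{T}(X_{i},X_{j})$. Call $(T,F)$ \emph{weakly correlated} if
$\|\Gamma(T,F)\|_{2}\leq1/(4\Lambda)$. For a set $A$, put $\epsilon_{j}=1$ if
$j\in A$ and $\epsilon_{j}=-1$ otherwise.

\begin{lemma}\label{lem:cube}
Let $(T,F)$ be weakly correlated and let $A$ be a uniform random subset of
$F$. Then, for either choice of sign,
\[
\E\prod_{j\in F}\Big(1\pm\tfrac12\epsilon_{j}\psi_{(T\cup A)\setminus j}(Z_{j})\Big)\leq2.
\]
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma(T,F)$. Let $|\Gamma|$ be its entrywise absolute value and
$\bar{G}=\sum_{p\geq1}|\Gamma|^{p}$. Since $\tr|\Gamma|=0$, summing geometric
series gives
\begin{equation}\label{eq:Gbar}
\|\bar{G}\|_{2}\leq\frac{1}{3\Lambda},\qquad
\tr\bar{G}\leq\frac{1}{12\Lambda^{2}},\qquad
\tr\bar{G}^{p}\leq(3\Lambda)^{-p}\quad(p\geq1).
\end{equation}
Put $d_{j}=s_{T}(X_{j})$ and $\phi_{j}(a)=L(Z_{j},a\sqrt{d_{j}},d_{j})$. For
$w\in[0,1]^{F}$ and $W=\operatorname{diag}(w)$, define
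\[
a(w)=(I+\Gamma W)^{-1}\big(r_{T}(Z_{j})/\sqrt{d_{j}}\big)_{j\in F},\qquad
G(w)=(I+\Gamma W)^{-1}\Gamma.
\]
Then $|G(w)|\leq\bar{G}$ entrywise, and
\begin{equation}\label{eq:deriv}
\partial_{i}a_{j}=-G_{ji}\,a_{i}.
\end{equation}

Take first $w=1_{A}$, and let
$\beta_{j}=s_{(T\cup A)\setminus j}(X_{j})/d_{j}$. By (R3), the residual
$r_{(T\cup A)\setminus j}(Z_{j})$ equals $a_{j}\sqrt{d_{j}}$ if $j\notin A$ and
$\beta_{j}a_{j}\sqrt{d_{j}}$ if $j\in A$. With $A'=A\setminus j$, (R3) also gives
\[
0\leq1-\beta_{j}=\Gamma_{jA'}(I+\Gamma_{A'A'})^{-1}\Gamma_{A'j}\leq\bar{G}_{jj}\leq1/12.
\]
Hence
$|\psi_{(T\cup A)\setminus j}(Z_{j})-\phi_{j}(a_{j})|
\leq2\Lambda|\ln\beta_{j}|\leq3\Lambda\bar{G}_{jj}$.
Let $g_{j}(w)=\pm\frac12\phi_{j}(a_{j}(w))$. As
$1+\epsilon_{j}g_{j}\geq1/2$, the product in the lemma is at most
\[
e^{3\Lambda\tr\bar{G}}\prod_{j}(1+\epsilon_{j}g_{j})
\leq e^{1/4}\prod_{j}(1+\epsilon_{j}g_{j}).
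\]

The mean of the last product involves finitely many values of each $\phi_{j}$.
We may therefore replace $\phi_{j}$ by a $C^{1}$ function into $[0,1]$ that has
these values and satisfies $|a\phi_{j}'(a)|\leq2\Lambda$. To do so, interpolate
smoothly in $\ln|a|$ on each half-line, and take the function constant near $0$.

By (\ref{eq:deriv}), the Jacobian matrix of $g$ is $G$ multiplied on each side
by a diagonal matrix. Thus
\[
\big|\det(\partial_{i}g_{j})_{i,j\in B}\big|
=|\det G_{BB}|\prod_{j\in B}\tfrac12|a_{j}\phi_{j}'(a_{j})|
\leq\Lambda^{|B|}\operatorname{per}\bar{G}_{BB},
\]
where $\operatorname{per}$ is the permanent. The sizes of the residuals have
disappeared. Decomposing permutations into cycles and using (\ref{eq:Gbar}),
\[
\sum_{B\subset F}(\Lambda/2)^{|B|}\operatorname{per}\bar{G}_{BB}
\leq\exp\Big(\sum_{p\geq1}\frac{(\Lambda/2)^{p}\tr\bar{G}^{p}}{p}\Big)\leq\frac65.
\]
So Lemma \ref{lem:degree} applies with $\eta\leq1/5$. Finally,
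$\frac54e^{1/4}\leq2$.
\end{proof}

\noindent Weak correlation can be checked at any one vertex of the cube.

\begin{lemma}\label{lem:vertex}
Let $h=1/(28\Lambda)$. If $\sum_{i\neq j\in F}\rho_{ij}(A)^{2}\leq h^{2}$, then
$(A\setminus F,F)$ is weakly correlated.
\end{lemma}

\begin{proof}
Put $F_{1}=F\cap A$, $F_{0}=F\setminus A$ and
$\tilde{u}_{j}=\Pi_{A\setminus F}u_{j}/\sqrt{s_{A\setminus j}(X_{j})}$. Let
$C_{1}$ and $C_{0}$ be the Gram matrices of the vectors $v_{j}=v_{j}(A)$ over
$F_{1}$ and $F_{0}$. Their off-diagonal entries are $\pm\rho_{ij}(A)$.

By (R1), the Gram matrix of $(\tilde{u}_{i})_{i\in F_{1}}$ is $C_{1}^{-1}$. For
$j\in F_{0}$, the vector $v_{j}$ is orthogonal to this family and
$\tilde{u}_{j}=v_{j}+\sum_{i\in F_{1}}b_{ji}\tilde{u}_{i}$, where
$b_{ji}=\langle\tilde{u}_{j},v_{i}\rangle$. By (R2),
$b_{ji}^{2}=\rho_{ij}(A)^{2}/(1-\rho_{ij}(A)^{2})$. The Gram matrix of
$(\tilde{u}_{j})_{j\in F}$ is therefore
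\[
\begin{pmatrix}I&0\\ b&I\end{pmatrix}
\begin{pmatrix}C_{1}^{-1}&0\\ 0&C_{0}\end{pmatrix}
\begin{pmatrix}I&b^{\top}\\ 0&I\end{pmatrix}.
\]
Each factor is within $2h$ of $I$ in the norm $\|\cdot\|_{2}$. So the product
is within $(1+2h)^{3}-1\leq7h=1/(4\Lambda)$ of $I$. Since
$\|\tilde{u}_{j}\|\geq1$, normalizing the vectors can only shrink the
off-diagonal entries.
\end{proof}

\subsubsection*{2. A random split of a pool is balanced}

Let $T$ and $J$ be disjoint, with $|J|=2N$. For $A\subset J$ put
\[
\Delta(A):=\sum_{j\in J}\epsilon_{j}\psi_{(T\cup A)\setminus j}(Z_{j}).
\]
This is the total leave-one-out loss on $A$ minus the total test loss on
$J\setminus A$. Call $A$ \emph{$(b,\gamma)$-regular} if there is a set
$J_{0}\subset J$ with
\[
|J_{0}|\leq b,\qquad
\sum_{i\neq j\in J\setminus J_{0}}\rho_{ij}(T\cup A)^{2}\leq\gamma^{2}.
\]

\begin{lemma}\label{lem:pool}
Let $A$ be a uniform random subset of $J$, $b\geq0$, $\gamma\geq\sqrt{N}$ and
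$t\geq1$. Then
\[
\Pr\big(A\text{ is }(b,\gamma)\text{-regular and }
|\Delta(A)|>4b+504\Lambda\gamma t\big)\leq2e^{-t}.
\]
\end{lemma}

\begin{proof}
Fix a sign. Let $g_{j}=\pm\frac12\psi_{(T\cup A)\setminus j}(Z_{j})$ and
$q=h/(3\gamma)=1/(84\Lambda\gamma)$. Expand
\[
\mathcal{E}:=\prod_{j\in J}(1+q\epsilon_{j}g_{j})
=\sum_{F\subset J}q^{|F|}(1-q)^{2N-|F|}\prod_{j\in F}(1+\epsilon_{j}g_{j}).
\]
Let $\mathcal{E}'$ be the same sum restricted to the sets $F$ for which
$(T\cup(A\setminus F),F)$ is weakly correlated. This condition does not depend
on $A\cap F$. Conditioning on $A\setminus F$ in each term and applying Lemma
\ref{lem:cube} gives $\E\mathcal{E}'\leq2$.

Now fix a regular $A$. The ratio $\mathcal{E}'/\mathcal{E}$ is the probability
of the condition when each $j$ is put in $F$ independently, with probability
\[
\frac{q(1+\epsilon_{j}g_{j})}{1+q\epsilon_{j}g_{j}}\leq\frac{3q}{2}.
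\]
This random $F$ avoids $J_{0}$ with probability at least $e^{-2qb}$.
Independently of that event,
$\sum_{i\neq j\in F\setminus J_{0}}\rho_{ij}(T\cup A)^{2}$ has mean at most
$h^{2}/4$, so it is at most $h^{2}$ with probability at least $1/2$. By Lemma
\ref{lem:vertex}, $\mathcal{E}'\geq\frac12e^{-2qb}\mathcal{E}$.

Since $\ln(1+x)\geq x-x^{2}$ for $|x|\leq1/2$ and $Nq^{2}\leq1$, we have
$\ln\mathcal{E}\geq\pm q\Delta/2-1/2$. With probability at least $1-e^{-t}$,
$\mathcal{E}'\leq2e^{t}$. On this event, a regular $A$ satisfies
\[
\pm q\Delta/2\leq1/2+2\ln2+2qb+t\leq2qb+3t.
\]
Divide by $q/2$ and combine the two signs.
\end{proof}

\subsubsection*{3. The learning set controls the unseen points}

Regularity involves correlations with test points, which are not observed. We
now bound them in terms of $\Ne$. Put
$\omega_{i}(x)=\rho_{S\setminus i}(x,X_{i})^{2}$ and
$\bar{\omega}=\frac1n\sum_{i\in S}\omega_{i}$.

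\begin{lemma}\label{lem:unseen}
Let $N\leq n$ and $1\leq t<\sqrt{N}/8$. Outside an event of probability at most
$16\sqrt{N}e^{-t}$, if $\Ne\geq N$, there is a measurable set
$\mathcal{G}\subset\mathcal{X}$, depending on $\mathcal{D}_{n}$, such that
\[
\mu(\mathcal{G}^{c})\leq\frac{Ct}{\sqrt{N}},\qquad
\iint_{\mathcal{G}\times\mathcal{G}}\rho_{S}^{2}\,d\mu\,d\mu\leq\frac{C}{N},\qquad
\int_{\mathcal{G}}\bar{\omega}\,d\mu\leq\frac{C}{N}.
\]
\end{lemma}

\begin{proof}
Let $m=\lceil t\sqrt{N}\rceil$, so that $m\leq2t\sqrt{N}$ and $4m\leq n$. Let $D$
consist of the last $2m$ indices of $S$, and $D_{2}$ of the last $m$. Write
$v_{j}=v_{j}(S)$ and
\[
U:=t^{2}+\sum_{j\in D}\Big(1-\frac{s_{S\setminus j}(X_{j})}{s_{S\setminus D}(X_{j})}\Big)
+\sum_{i\neq j\in D}\rho_{ij}(S)^{2}.
\]
We first bound the unobserved quantities by $U$. We then bound $U$ by
averaging over the order of the sample.

\medskip\noindent\emph{(a) Adding the points of $D$ one at a time.}
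For $0\leq l\leq2m$, let $j_{l}=n-2m+l$, and let $\Pi_{l}$ and $s_{l}$ refer to
the training set $\{1,\ldots,j_{l}\}$. Define
\[
\theta_{l}=\int\Big(1-\frac{s_{l}}{s_{0}}\Big)d\mu,\qquad
M_{l}=\int\frac{\Pi_{l}k_{x}\otimes\Pi_{l}k_{x}}{s_{0}(x)}\,d\mu(x),\qquad
h_{l}=\|M_{l}\|_{2}.
\]
The sequence $\theta_{l}$ is nondecreasing. The sequence $h_{l}$ is
nonincreasing, because $M_{l}=\Pi_{l}M_{l-1}\Pi_{l}$.

Let $p_{l}=\Pi_{l-1}u_{j_{l}}/\sqrt{s_{0}(X_{j_{l}})}$, so that
$\|p_{l}\|\leq1$. The vectors $o_{l}=p_{l}/\|p_{l}\|$ are orthonormal, and (R2)
gives
\begin{equation}\label{eq:incr}
\theta_{l}-\theta_{l-1}=\langle o_{l},M_{l'}o_{l}\rangle\qquad\text{for all }l'<l.
\end{equation}
Put $\xi_{l}=\langle p_{l},M_{l-1}p_{l}\rangle/h_{l-1}\in[0,1]$, with $0/0=0$.
Since $M_{l-1}e_{j_{l}}=0$, the mean of $\xi_{l}$ given the earlier points is
$h_{l-1}$. Call $l\in(m,2m]$ \emph{bad} if $\|p_{l}\|^{2}<1/2$. By Markov's
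inequality this has conditional probability at most $2\theta_{l-1}$. Let $n_{b}$
be the number of bad indices.

We apply Theorem \ref{th:chernoff} four times. With probability at least
$1-4e^{-t}$,
\begin{equation}\label{eq:four}
\begin{aligned}
m\theta_{m}&\leq2\sum_{j\in D_{2}}\Big(1-\frac{s_{m}(X_{j})}{s_{0}(X_{j})}\Big)+2t,
&\qquad mh_{m}&\leq2\sum_{l\leq m}\xi_{l}+2t,\\
\sum_{l>m}\xi_{l}&\leq2mh_{m}+t,
& n_{b}&\leq4m\theta_{2m}+t.
\end{aligned}
\end{equation}
Assume (\ref{eq:four}). As $s_{m}(X_{j})\geq s_{S\setminus j}(X_{j})$ for
$j\in D_{2}$, the first inequality gives $m\theta_{m}\leq2U$. By
(\ref{eq:incr}), $\theta_{m}\geq h_{m}\sum_{l\leq m}\xi_{l}$. The second
inequality then gives $(mh_{m})^{2}\leq4U+2t\,mh_{m}$, whence
\begin{equation}\label{eq:h}
mh_{m}\leq4\sqrt{U}.
\end{equation}
If $l>m$ is not bad, the increment (\ref{eq:incr}) is at most $2h_{m}\xi_{l}$.
The bad increments sum to at most $h_{m}\sqrt{n_{b}}$, by (\ref{eq:incr}) with
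$l'=m$ and the Cauchy--Schwarz inequality. So $y=m\theta_{2m}$ satisfies
\[
y\leq2U+72U+4\sqrt{U(4y+t)}\leq106U+y/2+t/8.
\]
Therefore $\theta_{2m}\leq CU/m$. With
$\mathcal{G}_{1}=\{x:s_{S}(x)\geq s_{0}(x)/2\}$, we obtain
\begin{equation}\label{eq:G1}
\mu(\mathcal{G}_{1}^{c})\leq2\theta_{2m}\leq\frac{CU}{m},\qquad
\iint_{\mathcal{G}_{1}\times\mathcal{G}_{1}}\rho_{S}^{2}\,d\mu\,d\mu
\leq4h_{m}^{2}\leq\frac{CU}{m^{2}}.
\end{equation}
On $\mathcal{G}_{1}$, (R2) gives
$\omega_{i}(x)\leq2\langle k_{x},v_{i}\rangle^{2}/s_{0}(x)$. By (R1), the vectors
$v_{i}$, $i\in D_{2}$, span the same space as $o_{m+1},\ldots,o_{2m}$. Hence
$\tr(M_{m}P_{D_{2}})=\theta_{2m}-\theta_{m}$, and (R4) yields
\[
\int_{\mathcal{G}_{1}}\sum_{i\in D_{2}}\omega_{i}\,d\mu
\leq2\tr(M_{m}V_{D_{2}})\leq2\theta_{2m}+2h_{m}\sqrt{U}.
\]
Together with (\ref{eq:h}) and (\ref{eq:G1}), this gives
\begin{equation}\label{eq:cross}
\int\min\Big(1,\sum_{i\in D_{2}}\omega_{i}\Big)d\mu\leq\frac{CU}{m}.
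\end{equation}

\medskip\noindent\emph{(b) Averaging over the order.}
Apply (a) after an independent uniform permutation $\pi$ of the sample. By
Markov's inequality, outside a set of samples of probability at most
$16\sqrt{N}e^{-t}$, the probability over $\pi$ that (\ref{eq:four}) fails is at
most $1/(4\sqrt{N})$. Fix such a sample, with $\Ne\geq N$. Then $D$ and $D_{2}$
are uniform subsets of $S$ of sizes $2m$ and $m$.

The last sum in $U$ has mean at most $4m^{2}/N$. By (R1), the $j$-th term of
the first sum equals $\|P_{D\setminus j}v_{j}\|^{2}$. Let $D'$ be a uniform
subset of size $2m-1$. By (R4) and $\|V_{S}\|_{2}\leq n/\sqrt{N}$,
\[
\E_{\pi}\tr(V_{S}P_{D'})
\leq\E_{\pi}\tr(V_{S}V_{D'})+\|V_{S}\|_{2}\,\E_{\pi}\|P_{D'}-V_{D'}\|_{2}
\leq\frac{4mn}{N}.
\]
Given $D\setminus j=D'$, the index $j$ is uniform over at least $n/2$ values.
So the first sum has mean at most $2m\cdot(2/n)\cdot4mn/N$. Altogether,
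\[
\E_{\pi}U\leq t^{2}+20m^{2}/N\leq81t^{2}.
\]

In particular, some permutation satisfies both (\ref{eq:four}) and
$U\leq162t^{2}$. Keep its set $\mathcal{G}_{1}$. By (\ref{eq:G1}), this set
satisfies the first two bounds of the lemma.

Next, Maclaurin's inequality gives, for every $x$,
\[
\E_{\pi}\min\Big(1,\sum_{i\in D_{2}}\omega_{i}\Big)
\geq1-\E_{\pi}\prod_{i\in D_{2}}(1-\omega_{i})
\geq1-(1-\bar{\omega})^{m}\geq\tfrac12\min(1,m\bar{\omega}).
\]
Averaging (\ref{eq:cross}) over $\pi$, and using the bound $1$ when
(\ref{eq:four}) fails, we get
$\int\min(1,m\bar{\omega})\,d\mu\leq Ct/\sqrt{N}$. The set
$\mathcal{G}=\mathcal{G}_{1}\cap\{m\bar{\omega}\leq1\}$ has all three properties.
\end{proof}

\subsubsection*{4. Proof of Theorem \ref{th:main}}

Put $t=c\,\varepsilon\sqrt{N}/\Lambda$, with $c<1/8$ to be chosen. The first
claim is trivial if $N>n$, $t<1$ or $\varepsilon>1$. In the remaining cases
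Lemma \ref{lem:unseen} applies. Let $\mathcal{A}$ be the event that
$|\Rl-\Rn|\geq\varepsilon$, $\Ne\geq N$, and the sample lies outside the
exceptional event of that lemma.

Fix a sample in $\mathcal{A}$ and its set $\mathcal{G}$. Draw a uniform subset
$A\subset S$ of size $N$, and $N$ ghost observations $Z_{n+1},\ldots,Z_{n+N}$.
Put $T=S\setminus A$ and $J=A\cup\{n+1,\ldots,n+N\}$. Let $J_{0}$ index the
ghost inputs that fall outside $\mathcal{G}$. Conditionally on the sample:
\begin{itemize}
\item $\Delta(A)$ has mean $N(\Rl-\Rn)$ and variance at most $N/2$;
\item $|J_{0}|$ has mean at most $Ct\sqrt{N}$;
\item $\sum_{i\neq j\in J\setminus J_{0}}\rho_{ij}(S)^{2}$ has mean at most $CN$.
The pairs inside $A$ are bounded through $\Ne\geq N$, and the other pairs
through Lemma \ref{lem:unseen}.
\end{itemize}
By the inequalities of Chebyshev and Markov, there is a universal $C_{0}\geq1$
such that, with conditional probability at least $1/2$,
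\begin{equation}\label{eq:event}
A\text{ is }(C_{0}t\sqrt{N},C_{0}\sqrt{N})\text{-regular}\quad\text{and}\quad
|\Delta(A)|\geq(\Lambda t/c-2)\sqrt{N}.
\end{equation}

We now bound the unconditional probability of (\ref{eq:event}). The
observations indexed by $J$ are exchangeable. So this probability is unchanged
if $A$ is replaced by a uniform subset of $J$ of size $N$, independent of the
observations. A uniform subset of $J$ has size $N$ with probability
$\binom{2N}{N}4^{-N}\geq1/(2\sqrt{N})$. If $c$ is small enough, Lemma
\ref{lem:pool} therefore bounds the probability of (\ref{eq:event}) by
$4\sqrt{N}e^{-t}$. Hence $\Pr(\mathcal{A})\leq8\sqrt{N}e^{-t}$. Adding the
exceptional event proves the first claim.

For the second claim, apply the first with $N=1,2,4,\ldots$ and
$t=\ln(48N^{3/2}/\delta)\leq6\ln(2N/\delta)$. The failure probabilities sum to
at most $\delta$. Then use the value of $N$ with $N\leq\Ne<2N$.
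\hfill$\Box$

\begin{remark}\label{rem:limit}
Suppose that $L$ is continuous in $r$ and does not depend on $s$. Then the
second claim also holds for minimum norm least squares with singular Gram
matrices. Indeed, $\Ne$ is a bounded rational function of $\lambda$, so it has a
limit as $\lambda\to0$. The predictors converge as well, and Fatou's lemma applies.
\end{remark}

\begin{remark}
Replacing $\delta$ by $\delta/M$ gives simultaneous intervals for $M$ given
pairs $(k,\lambda)$, each with its own $\Ne$. The interval is thus still valid
for a pair selected among them by leave-one-out, or by any other rule.
\end{remark}

\subsection{Results for the $L_{2}$ norm}

Fix $k$, $\lambda$, $\mu$ and $n$, and recall that $\mathcal{I}=\E[1/\Ne]$. For
an estimator $\widehat{R}=\widehat{R}(\mathcal{D}_{n})$, which may use the
knowledge of $\mu$, put
\[
\mathcal{M}(\widehat{R}):=\sup\E(\widehat{R}-\Rn)^{2},
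\]
the supremum being over all $\mathbb{P}$ with input law $\mu$.

\begin{theorem}[Optimality for every kernel and input law]\label{th:L2}
Under $\mathcal{H}$, the following hold.
\begin{enumerate}
\item $\mathcal{M}(\Rl)\leq C\Lambda^{2}\,\mathcal{I}\ln^{2}(2/\mathcal{I})$.
\item For the loss $\min(1,r^{2}/s)$, every estimator has
$\mathcal{M}(\widehat{R})\geq c\,\mathcal{I}$.
\item For the loss $\min(1,r^{2})$, if $k(x,x)\leq\kappa^{2}$ and $\lambda>0$,
every estimator has $\mathcal{M}(\widehat{R})\geq c\,\mathcal{I}/\ell^{2}$,
where $\ell=1+\lfloor\log_{2}(1+\kappa^{2}/\lambda)\rfloor$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{The upper bound.} Theorem \ref{th:main} with $\delta=\mathcal{I}$ gives
\[
\mathcal{M}(\Rl)\leq\mathcal{I}+C\Lambda^{2}\,\E\big[\Ne^{-1}\ln^{2}(2\Ne/\mathcal{I})\big].
\]
If $\Ne\leq1/\mathcal{I}$, the logarithm is at most $2\ln(2/\mathcal{I})$.
Otherwise put $x=\Ne\mathcal{I}>1$. The integrand is then
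$\mathcal{I}(\ln x+\ln(2/\mathcal{I}^{2}))^{2}/x\leq C\mathcal{I}\ln^{2}(2/\mathcal{I})$.

\medskip\noindent\textbf{A prior on the labels.}
Let $f$ be a centered Gaussian process with covariance $k$. We take the
measurable version given by an orthonormal basis of $H$. Fix $\tau_{0}>0$, and
let $\tau$ be independent of $f$ and uniform on
$\{\tau_{0},\tau_{0}(1+n^{-1/2})\}$. Given $f$ and $\tau$, let
$Y=\sqrt{\tau}(f(X)+\sqrt{\lambda}\,\zeta)$, with $\zeta$ an independent standard
normal variable. With $m_{\tau}=\E[\Rn\mid\mathcal{D}_{n},\tau]$, every
estimator satisfies
\begin{equation}\label{eq:bayes}
\mathcal{M}(\widehat{R})\geq\E\Var(\Rn\mid\mathcal{D}_{n})
=\E\Var(\Rn\mid\mathcal{D}_{n},\tau)+\E\Var(m_{\tau}\mid\mathcal{D}_{n}).
\end{equation}
Given $\mathcal{D}_{n}$ and $\tau$, the residuals of two new observations at
$x$ and $x'$ are centered and jointly Gaussian. Their variances are
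$\tau s_{S}(x)$ and $\tau s_{S}(x')$, and their correlation is $\rho_{S}(x,x')$.
The loss at $x$ is thus $\min(1,\sigma_{\tau}(x)\xi^{2})$ with $\xi$ standard
normal, where $\sigma_{\tau}=\tau$ in case 2 and $\sigma_{\tau}=\tau s_{S}$ in
case 3. Let $\Omega=\{x:1\leq\sigma_{\tau_{0}}(x)<2\}$. On $\Omega$, we have
$\sigma_{\tau}\in[1,4]$ for both values of $\tau$.

\medskip\noindent\textbf{The first term of (\ref{eq:bayes}).}
Let $c_{p}(x)$ be the coefficients of
$\xi\mapsto\min(1,\sigma_{\tau}(x)\xi^{2})$ in the orthonormal Hermite basis.
By Mehler's formula,
\[
\Var(\Rn\mid\mathcal{D}_{n},\tau)
=\sum_{p\geq1}\iint c_{p}(x)c_{p}(x')\rho_{S}(x,x')^{p}\,d\mu(x)\,d\mu(x').
\]
Each term is nonnegative, since the powers of $\rho_{S}$ are positive
semidefinite kernels. Moreover, $\sqrt2\,c_{2}(x)$ is the covariance of
$\xi^{2}$ with a nonconstant nondecreasing function of $\xi^{2}$. It is
therefore positive, and by continuity $c_{2}\geq c$ on $\Omega$. So the sum is at
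least $c\iint_{\Omega\times\Omega}\rho_{S}^{2}\,d\mu\,d\mu$.

\medskip\noindent\textbf{The second term of (\ref{eq:bayes}).}
The function $\sigma\mapsto\E\min(1,\sigma\xi^{2})$ is increasing, and its
derivative is at least $c$ on $[1,4]$. So the two values of $m_{\tau}$, which
depend only on the inputs, differ by at least $c\,\mu(\Omega)/\sqrt{n}$.

Given the inputs, the Kullback--Leibler divergence between the two laws of the
labels is $\frac{n}{2}(n^{-1/2}-\ln(1+n^{-1/2}))\leq1/4$. By Pinsker's
inequality their total variation distance is at most $1/2$. The posterior
probability $\varpi$ of $\tau_{0}$ thus satisfies
$\E[\varpi(1-\varpi)\mid X_{1},\ldots,X_{n}]\geq1/8$. Hence the second term is
at least $c\,\E\mu(\Omega)^{2}/n$.

\medskip\noindent\textbf{Conclusion.} We have shown that
\[
\mathcal{M}(\widehat{R})\geq c\,\E\,\Phi(\Omega),\qquad
\Phi(\Omega):=\iint_{\Omega\times\Omega}\Big(\rho_{S}^{2}+\frac1n\Big)d\mu\,d\mu.
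\]
By exchangeability and Lemma \ref{lem:size}(3),
$\E\,\Phi(\mathcal{X})\geq\E[1/\Ne_{n+2}]\geq\mathcal{I}/64^{2}$.

In case 2, take $\tau_{0}=1$, so that $\Omega=\mathcal{X}$. In case 3, we have
$\lambda\leq s_{S}\leq\lambda+\kappa^{2}$. The choices
$\tau_{0}=2^{-a}/\lambda$, $0\leq a<\ell$, then give sets $\Omega_{a}$ that
partition $\mathcal{X}$. Since the kernel $\rho_{S}^{2}+1/n$ is positive
semidefinite, $\Phi(\mathcal{X})\leq\ell\sum_{a}\Phi(\Omega_{a})$. So
$\E\,\Phi(\Omega_{a})\geq\E\,\Phi(\mathcal{X})/\ell^{2}$ for some $a$.
\end{proof}

\noindent Since $\Ne\geq1$, we have $\mathcal{I}\to0$ exactly when
$\Ne\to\infty$ in probability. Theorem \ref{th:L2} thus gives the following
characterization.

\begin{corollary}
Let the kernel, the penalty and the input law depend on $n$ in any way, subject
to $\mathcal{H}$. The following are equivalent.
\begin{enumerate}
\item $\Ne\to\infty$ in probability.
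\item For each $\Lambda$, $\mathcal{M}(\Rl)\to0$ uniformly over the
$\Lambda$-admissible losses.
\item For the loss $\min(1,r^{2}/s)$, some sequence of estimators has
$\mathcal{M}(\widehat{R})\to0$.
\end{enumerate}
\end{corollary}

\noindent For regularization networks and admissible losses, the questions of
the introduction have the following answers.

\begin{itemize}
\item One quantity decides whether the generalization error can be estimated
for all labels and losses. It is computed from the inputs of the learning set.

\item Stability is not needed, and the test set need not grow. Leave-one-out is
optimal up to a logarithm for each kernel and input law, while every larger test
size can fail (Example \ref{ex:parity}).

\item We have not optimized the constants, and they are too large for numerical
use. We do not know whether $\ln(2\Ne/\delta)$ can be replaced by its square root
in Theorem \ref{th:main}.
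\end{itemize}

\section{Appendices}

\subsection{Inequalities}

\begin{theorem}[Chernoff bounds for adapted variables]\label{th:chernoff}
Let $\xi_{1},\ldots,\xi_{m}\in[0,1]$ be adapted to a filtration
$(\mathcal{F}_{l})$, and let $\bar{\xi}_{l}=\E[\xi_{l}\mid\mathcal{F}_{l-1}]$. For
$t>0$, each of the inequalities
\[
\sum_{l}\xi_{l}\leq2\sum_{l}\bar{\xi}_{l}+t,\qquad
\sum_{l}\bar{\xi}_{l}\leq2\sum_{l}\xi_{l}+2t
\]
holds with probability at least $1-e^{-t}$.
\end{theorem}

\noindent Indeed, by convexity, the partial products of
$\exp(a\xi_{l}-(e^{a}-1)\bar{\xi}_{l})$ form a supermartingale. Apply Markov's
inequality with $a=1$ and $a=-1$.

\subsection{The Brouwer degree}

\begin{theorem}[see \cite{FG95}]\label{th:deg}
Let $O\subset\mathbb{R}^{d}$ be a bounded open box and let
$\Psi:\overline{O}\to\mathbb{R}^{d}$ be Lipschitz. Then
\[
\int_{O}\det D\Psi(x)\,dx=\int_{\mathbb{R}^{d}}\deg(\Psi,O,y)\,dy.
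\]
The degree $\deg(\Psi,O,y)$ is unchanged along any continuous homotopy during
which $y$ stays outside the image of $\partial O$.
\end{theorem}

\end{document}
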